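\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\decomp}{\textup{\texttt{decomp}}}
\newcommand{\persp}{\textup{\texttt{persp}}}
\newcommand{\pairwise}{\textup{\texttt{pairwise}}}
\newcommand{\zreg}{\zeta_{\mathrm{reg}}}
\newcommand{\zcard}{\zeta_{\mathrm{card}}}
\newcommand{\zdec}{\zeta_{\mathrm{dec}}}
\DeclareMathOperator{\cp}{cap}

\title[Guarantees for sparse and smooth signals]{Convexification for Sparse and Smooth Signals:\\ A Sharp Constant for the L0 Penalty and\\ a Logarithmic Ratio for the L0 Constraint}
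\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Estimating a sparse and smooth signal on a graph is a quadratic optimization problem with an M-matrix and an $\ell_0$ penalty or constraint. Atamt\"urk, G\'omez and Han proposed a conic relaxation that is very accurate in experiments but has no approximation guarantee. We determine its worst case exactly. With an $\ell_0$ penalty, on every instance, it closes at least a fraction $1/\alpha^*$ of the gap between the unpenalized optimum and the $\ell_0$ optimum. The constant $\alpha^*$ is defined by a first-order differential equation, lies between $1.35$ and $1.38$, and is best possible already on trees. With the constraint $\|x\|_0\le k$, in contrast, even the exact convex hull of the quadratic can be off by a factor $k+1$. For this problem we give a new conic relaxation and a deterministic algorithm that never exceeds the sparsity $k$. Its approximation ratio is $O(\log k)$ on all graphs and constant on planar graphs, which include image grids. The problem is NP-hard, and under the Small-Set Expansion Hypothesis it admits no constant ratio on general graphs. None of the guarantees depends on the smoothing parameter or the condition number.

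\medskip\noindent
\textbf{Keywords} Mixed-integer quadratic optimization, M-matrices, perspective formulation, integrality gap, approximation algorithms, sparsity.
\end{abstract}

\maketitle

\section{Introduction}

Let $y\in\R_+^n$ be noisy observations of a signal on the vertices of a graph with edge set $A$. If the signal is known to vary little along edges and to vanish at most vertices, it can be estimated by solving the constrained problem
\begin{equation}\label{eq:card}
\min_{x\in\R_+^n}\ \|y-x\|^2+\lambda\sum_{\{i,j\}\in A}(x_i-x_j)^2\quad\text{subject to}\quad\|x\|_0\le k,
\end{equation}
or the regularized problem
\begin{equation}\label{eq:reg}
\min_{x\in\R_+^n}\ \|y-x\|^2+\lambda\sum_{\{i,j\}\in A}(x_i-x_j)^2+\mu\|x\|_0 .
\end{equation}

Atamt\"urk, G\'omez and Han \cite{AGH} asked how much of the distance between these problems and their $\ell_1$ surrogates can be covered by a scalable convex model. Their relaxation, called \decomp, splits the quadratic optimally into two-variable terms and convexifies each term. It has $O(n+|A|)$ variables. In their experiments its optimality gap averages less than one percent, but they prove no bound on the gap. They also observe that no polynomial-time algorithm is known for \eqref{eq:card}.

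Much of the related work concerns exact methods. Problem \eqref{eq:reg} reduces to submodular minimization \cite{AG}, and it has an exact semidefinite relaxation with exponentially many linear inequalities \cite{LAGK}, built on the hull description of \cite{WAGK}. Smaller formulations and faster algorithms are known for paths \cite{LFGK}, and under other structural or probabilistic assumptions \cite{BFGK,CFGHL,FG}. Two-variable convexifications are extended to general matrices in \cite{HGA}. These results do not say how much is lost by a relaxation of linear dimension on an arbitrary graph.

Less is known about \eqref{eq:card}. Guarantees for general sparse regression deteriorate with the condition number \cite{AS,DK}, and a barrier of this kind is derived from small-set expansion in \cite{LMW}. Here the condition number grows with $\lambda$ and with the degrees. Alternatively, \eqref{eq:card} asks to minimize a monotone submodular function of the set of zeros, subject to a lower bound on its size. General methods for such problems achieve the ratio $O(\sqrt n\log n)$ \cite{GHIM}, which is nearly optimal in the oracle model \cite{SF}. Logarithmic ratios are known for two relatives, minimum bisection \cite{Racke} and the spectral profile \cite{RST}. The former concerns cuts instead of quadratic energies, and the latter does not prescribe the size exactly.

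\subsection*{Contributions and outline}
We give guarantees for both problems that hold for every graph, all data $y\ge0$ and all $\lambda$. In fact, they hold for every positive definite M-matrix. Objective values are measured from the minimum of the quadratic part, which only makes a multiplicative guarantee stronger.

\begin{itemize}
\item[\emph{(i)}] The worst-case ratio between \eqref{eq:reg} and \decomp\ is exactly a constant $\alpha^*\in(1.35,1.38)$ (Theorem~\ref{theo:sharp}). Thus \decomp\ always closes more than $72\%$ of the gap, and sorting its solution gives an estimator within the factor $\alpha^*$. The three relaxations with which it is compared in \cite{AGH} may close an arbitrarily small fraction.
\item[\emph{(ii)}] Under any convex constraints on the indicator variables, \decomp\ is within a factor $4$ of the relaxation that uses the exact convex hull of the quadratic. This constant is also sharp (Theorem~\ref{theo:four}).
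\item[\emph{(iii)}] Problem \eqref{eq:card} has a deterministic $O(\log k)$-approximation algorithm that satisfies $\|x\|_0\le k$ exactly. The same algorithm has a constant ratio on graphs that exclude a fixed minor (Theorem~\ref{theo:card}). On general graphs, a constant ratio is ruled out by the Small-Set Expansion Hypothesis (Proposition~\ref{prop:hard}).
\end{itemize}

To our knowledge, \emph{(i)} and \emph{(ii)} are the first constant-factor guarantees for \decomp, and \emph{(iii)} is the first subpolynomial ratio for \eqref{eq:card} that is independent of the conditioning. Both bounds in \emph{(i)} come from one differential equation. When its solution exists on a certain interval, it yields a rounding scheme; when it does not, it yields a bad instance. The new ingredient in \emph{(iii)} is a conic constraint that bounds the \emph{cost} of setting a cluster of correlated variables to zero. Constraints of this type in graph partitioning, as in \cite{RST}, bound the \emph{size} of a cluster.

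Section~\ref{sec:background} recalls the relaxations and some facts on capacities. Section~\ref{sec:sharp} treats the regularized problem and priors. Section~\ref{sec:card} treats the constrained problem, and Section~\ref{sec:conclusions} lists what remains open.

\subsection*{Notation}
We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$, and $\|\cdot\|$ is the Euclidean norm. We set $0/0=0$ and $a/0=\infty$ for $a>0$. For a point $p=(x,\sigma)$ of the quadrant $\R_+^2$, let
\[
V(p)=\frac{x^2}{x^2+\sigma^2}.
\]
Let $e=(1,0)$ and $\nu(\varphi)=(\sin\varphi,\cos\varphi)$. The point $r\nu(\varphi)$, with $r>0$, has \emph{angle} $\varphi$, and $V(r\nu(\varphi))=\sin^2\varphi$.

\section{Background}\label{sec:background}

We first state the two problems for general M-matrices (Section~\ref{sec:M}), then recall their relaxations (Section~\ref{sec:relax}), and finally review capacities (Section~\ref{sec:cap}).

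\subsection{M-matrix formulation}\label{sec:M}
Let $Q$ be a symmetric positive definite matrix with $Q_{ij}\le0$ for $i\ne j$, and let $A$ be the set of pairs with $Q_{ij}<0$. Given $y,\mu\in\R^n_+$, put
\[
b=Q^{-1}y,\qquad \Phi(x)=(x-b)^\top Q(x-b),
\]
and consider
\[
\zreg=\min_{x\in\R_+^n}\ \Phi(x)+\sum_{i=1}^n\mu_i\one_{x_i\ne0},\qquad
\zcard=\min_{x\in\R_+^n,\ \|x\|_0\le k}\Phi(x).
\]
Problems \eqref{eq:card} and \eqref{eq:reg} correspond to $Q=I+\lambda L$, where $L$ is the Laplacian of the graph. Their quadratic part equals $\Phi$ plus a nonnegative constant, so all approximation ratios proved for $\Phi$ carry over to them.

The inverses of $Q$ and of its principal submatrices are nonnegative. Hence, among vectors supported in a set $S$, the function $\Phi$ is minimized by $x_S=Q_{SS}^{-1}y_S\ge0$. We call this vector the \emph{refit} on $S$. Connected components on which $y$ vanishes can be deleted. The inverse of $Q$ is positive on each component, so we assume throughout that $b>0$.

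The matrix $M=\operatorname{diag}(b)\,Q\operatorname{diag}(b)$ has row sums $g_i=b_iy_i\ge0$. With $w_{ij}=-M_{ij}\ge0$, define for scalars or Euclidean vectors $v_1,\dots,v_n$ the energy
\[
\En(v)=\sum_{i,j}M_{ij}\langle v_i,v_j\rangle=\sum_{i=1}^ng_i\|v_i\|^2+\sum_{\{i,j\}\in A}w_{ij}\|v_i-v_j\|^2 .
\]
Then $\Phi(x)=\En(v)$ for $v_i=1-x_i/b_i$.

\subsection{Convex relaxations}\label{sec:relax}
Let $f(z_1,z_2,x_1,x_2)$ equal $(x_1-x_2)^2/z_1$ if $x_1\ge x_2$, and $(x_1-x_2)^2/z_2$ otherwise. This convex function was introduced in \cite{AG}. With variables $\Gamma_{ij}$ standing for the products $x_ix_j$, put
\[
\bar\Phi(x,\Gamma)=b^\top Qb-2y^\top x+\langle Q,\Gamma\rangle .
\]
In the extended form of \cite[Section 4.1]{AGH}, relaxation \decomp\ is
\begin{subequations}\label{eq:decomp}
\begin{align}
\zdec=\min\ &\bar\Phi(x,\Gamma)+\mu^\top z\\
\text{s.t. }&\Gamma_{ii}\ge x_i^2/z_i&&i\in[n],\label{eq:persp}\\
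&d\,f(z_i,z_j,x_i,x_j/d)\le d\,\Gamma_{ii}-2\Gamma_{ij}+\Gamma_{jj}/d&&\{i,j\}\in A,\ d>0,\label{eq:pair}\\
&x\in\R_+^n,\ z\in[0,1]^n.
\end{align}
\end{subequations}
For \eqref{eq:reg} it also includes the bounds $x_i\le\|y\|_\infty z_i$. Our guarantees do not use these bounds, and our bad examples satisfy them.

Three weaker relaxations of \eqref{eq:reg} are considered in \cite{AGH}. Relaxation \pairwise\ replaces each term $x_i^2$ of $\|y-x\|^2$ by $x_i^2/z_i$ and each smoothness term by $f$. The perspective relaxation \persp\ \cite{FrGe} makes only the first replacement, and the $\ell_1$ relaxation makes neither.

Our guarantees rely only on the following consequence of \eqref{eq:decomp}.

\begin{proposition}\label{prop:plane}
Let $(z,x,\Gamma)$ be feasible for \decomp. Put $\sigma_i=(\Gamma_{ii}-x_i^2)^{1/2}$ and $p_i=(x_i,\sigma_i)/b_i\in\R_+^2$. Then $V(p_i)=x_i^2/\Gamma_{ii}\le z_i$, and
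\[
\bar\Phi(x,\Gamma)\ge\sum_{i=1}^ng_i\|p_i-e\|^2+\sum_{\{i,j\}\in A}w_{ij}\|p_i-p_j\|^2 .
\]
\end{proposition}
\begin{proof}
The first claim is \eqref{eq:persp}. Since $z\le1$, the left side of \eqref{eq:pair} is at least $d(x_i-x_j/d)^2$. Therefore $2(\Gamma_{ij}-x_ix_j)\le d\sigma_i^2+\sigma_j^2/d$ for all $d>0$, which gives $\Gamma_{ij}\le x_ix_j+\sigma_i\sigma_j$. As $Q_{ij}\le0$, we obtain $\bar\Phi(x,\Gamma)\ge\Phi(x)+\sigma^\top Q\sigma$, and this is the stated bound.
\end{proof}

The inequality $\Gamma_{ij}\le x_ix_j+\sigma_i\sigma_j$ also follows from $\Gamma\succeq xx^\top$. So the upper bounds of Section~\ref{sec:sharp} hold as well for the optimal perspective relaxation \cite{DCL,ZSL}, which uses this constraint in place of \eqref{eq:pair}.

\subsection{Capacities}\label{sec:cap}
The \emph{capacity} of $T\subseteq[n]$ is
\[
\cp(T)=\min\{\En(v):v\in\R^n,\ v_i=1\text{ for } i\in T\}.
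\]
Truncation to $[0,1]$ does not increase $\En$, so the minimizer, called the \emph{potential} of $T$, lies in $[0,1]^n$. The capacity of $T$ is the value of $\Phi$ at the refit on $[n]\setminus T$. Hence
\begin{equation}\label{eq:capk}
\zcard=\min\{\cp(T):|T|\ge n-k\}.
\end{equation}
The next facts are classical. The last one is Maz'ya's capacitary inequality \cite{Mazya}, with a constant that is not optimized.

\begin{proposition}\label{prop:cap}
\leavevmode
\begin{enumerate}
\item[(a)] If Euclidean vectors $v_i$ satisfy $\|v_i\|\ge s>0$ for $i\in T$, then $\cp(T)\le\En(v)/s^2$.
\item[(b)] The capacity is monotone, submodular and subadditive.
\item[(c)] For $v\in\R^n_+$ we have $\int_0^\infty\cp(\{i:v_i^2>t\})\,dt\le12\,\En(v)$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (a), use the test vector $\min\{1,\|v_i\|/s\}$. Monotonicity is clear. Submodularity follows from the inequality $\En(u\vee v)+\En(u\wedge v)\le\En(u)+\En(v)$, which holds term by term, and it implies subadditivity.

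For (c), let $v^l=\min\{(v-2^{l-1})_+,2^{l-1}\}$ for $l\in\Z$. These are nondecreasing functions of $v$ that sum to $v$, so $\sum_l\En(v^l)\le\En(v)$. By (a), the integrand is at most $4^{1-l}\En(v^l)$ on $[4^l,4^{l+1})$, an interval of length $3\cdot4^l$.
\end{proof}

\section{Sharp guarantees for the regularized problem}\label{sec:sharp}

By Proposition~\ref{prop:plane}, the relaxation places each vertex at a point of the quadrant, whereas a true signal places it on the horizontal axis. We therefore look for random maps from the quadrant to the axis. They should stretch squared distances by at most $\alpha$ on average, and send $p$ to a nonzero value with probability at most $\beta V(p)$.

\subsection{A differential equation}\label{sec:ode}
Given $\alpha,\beta>1$, let
\[
N(\varphi)=\alpha-1+\beta\sin^2\varphi,\qquad\varphi_1=\arcsin(1/\sqrt\beta),
\]
so that $N(\varphi_1)=\alpha$. Consider the terminal value problem
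\begin{equation}\label{eq:ode}
R'(\varphi)=\sqrt{N(\varphi)-R(\varphi)^2},\qquad R(\varphi_1)=\sqrt\alpha\,\sin\varphi_1,
\end{equation}
in the open region $\{(\varphi,R):R^2<N(\varphi)\}$, where the right side is smooth. Let $(\varphi_0,\varphi_1]$ be the maximal interval of existence to the left. We call $(\alpha,\beta)$ \emph{admissible} if $\varphi_0<0$, and we define
\[
\alpha^*=\inf\{\alpha>1:(\alpha,\alpha)\text{ is admissible}\}.
\]

The equation is needed only in the analysis. The estimator is produced by \emph{threshold rounding}: given $(z,x,\Gamma)$, compute the refit on each set $\{i:x_i^2/\Gamma_{ii}>t\}$ with $t\ge0$, and return the best one. There are at most $n+1$ such sets.

\begin{theorem}\label{theo:sharp}
The constant $\alpha^*$ satisfies $1.35<\alpha^*<1.38$, and the following hold.
\begin{enumerate}
\item[(a)] For all $Q,y,\mu$ as in Section~\ref{sec:M} and every feasible point of \decomp, threshold rounding returns $\hat x\in\R^n_+$ with
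\[
\Phi(\hat x)+\sum_{i=1}^n\mu_i\one_{\hat x_i\ne0}\le\alpha^*\big(\bar\Phi(x,\Gamma)+\mu^\top z\big).
\]
In particular, $\zdec\le\zreg\le\alpha^*\zdec$.
\item[(b)] For every $\alpha<\alpha^*$ there is an instance of \eqref{eq:reg} on a tree with $\zreg>\alpha\,\zdec$.
\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{sec:ode}--\ref{sec:value}. Equation \eqref{eq:ode} is the Hamilton--Jacobi equation of a particle whose squared speed at $p$ is $\alpha-1+\beta V(p)$. Both parts of the theorem use the trajectory of this particle.

\begin{proposition}\label{prop:curve}
Let $\mathcal I=(\varphi_0,\varphi_1]\cap[0,\varphi_1]$. There is a smooth curve $q(t)\in\R_+^2\setminus\{0\}$ with $\|q\|\le1$, whose angle $\varphi(t)$ sweeps $\mathcal I$ with positive derivative, and which ends at $\nu(\varphi_1)$ with velocity $\sqrt\alpha\,e$. Along this curve,
\begin{equation}\label{eq:motion}
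\|\dot q\|^2=\alpha-1+\beta V(q),\qquad\langle q,\ddot q\rangle=0,\qquad\langle q,\dot q\rangle=\|q\|\,R(\varphi).
\end{equation}
Moreover, if $(\alpha,\beta)$ is not admissible, then $\sqrt{N(\varphi)}-R(\varphi)\to0$ as $\varphi\downarrow\varphi_0$.
\end{proposition}
\begin{proof}
On $\mathcal I$ we have $R^2<N\le\alpha$, so the derivative of $\arcsin(R/\sqrt\alpha)$ is at most $1$. This function equals $\varphi_1$ at $\varphi_1$, and hence $R\ge\sqrt\alpha\sin\varphi\ge0$ on $\mathcal I$. If $\varphi_0\ge0$, the increasing function $R$ has a nonnegative limit at $\varphi_0$. By maximality the limit lies on the boundary of the region, which proves the last claim.

Let $r(\varphi)=\exp\big(-\int_\varphi^{\varphi_1}R/R'\big)\le1$ and $q=r\nu$, and define time by $dt/d\varphi=r/R'$. Then
\[
\dot q=R\nu+R'\nu',\qquad\ddot q=\dot\varphi\,(R+R'')\,\nu'.
\]
Since $\nu$ and $\nu'$ are orthonormal, \eqref{eq:motion} follows. At $\varphi_1$ we have $R'=\sqrt\alpha\cos\varphi_1$, and so $\dot q=\sqrt\alpha\,e$.
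\end{proof}

\subsection{Rounding from an admissible pair}\label{sec:rounding}

\begin{proposition}\label{prop:round}
If $(\alpha,\beta)$ is admissible, there is a random map $F:\R^2_+\to\R_+$ such that
\begin{enumerate}
\item[(a)] $F(x,0)=x$ for all $x\ge0$;
\item[(b)] $\{p:F(p)\ne0\}=\{p:V(p)>\theta\}$, where $\theta$ is uniform on $[0,1/\beta]$;
\item[(c)] $\E\,(F(p)-F(\tilde p))^2\le\alpha\|p-\tilde p\|^2$ for all $p,\tilde p\in\R^2_+$.
\end{enumerate}
Consequently, for every feasible point of \decomp, the vector $\hat x_i=b_iF(p_i)$ satisfies
\begin{equation}\label{eq:round}
\E\,\Phi(\hat x)\le\alpha\,\bar\Phi(x,\Gamma),\qquad\Prob(\hat x_i\ne0)\le\beta z_i\quad\text{for all }i\in[n].
\end{equation}
\end{proposition}
\begin{proof}
Here $\mathcal I=[0,\varphi_1]$, so the curve of Proposition~\ref{prop:curve} starts on the vertical axis and is defined on a compact interval $[0,t_1]$. Extend it by $q(t)=q(t_1)+\sqrt\alpha\,(t-t_1)e$ for $t>t_1$. The extended curve is continuously differentiable, and its angle increases from $0$ to $\pi/2$ with positive derivative. Therefore $(\rho,t)\mapsto\rho\,q(t)$ is a $C^1$ diffeomorphism from $(0,\infty)^2$ onto the open quadrant.

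Let $\tau\in[0,t_1]$ be the time at which $V(q(\tau))=\theta$. Its distribution function is $G(t)=\min\{1,\beta V(q(t))\}$. By \eqref{eq:motion}, for all $t\ne t_1$,
\begin{equation}\label{eq:G}
\|\dot q(t)\|^2=\alpha-1+G(t),\qquad\langle q(t),\ddot q(t)\rangle=0 .
\end{equation}
Define $F(x,0)=x$ and
\[
F(\rho\,q(t))=\sqrt\alpha\,\rho\,(t-\tau)_+\qquad(\rho>0,\ t\ge0).
\]
Properties (a) and (b) are immediate. At points of angle at least $\varphi_1$ the definition reads
\[
F(x,\sigma)=x+\sigma\,\frac{\sqrt\alpha\,(t_1-\tau)-\sin\varphi_1}{\cos\varphi_1}.
\]
Since $F$ is also positively homogeneous, it is continuous on $\R_+^2$. By Fatou's lemma, it suffices to prove (c) in the open quadrant.

Move from $p$ to $\tilde p$ along the segment, with constant velocity $\tilde p-p$. At the current point $\rho\,q(t)$, let $a$ and $c$ be the rates of change of $\rho t$ and of $\rho$. Then
\[
\tilde p-p=c\,q(t)+(a-ct)\,\dot q(t).
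\]
Along the segment $F$ is Lipschitz, and almost everywhere its rate of change is $\sqrt\alpha\,(a-c\tau)\one_{\tau<t}$. Keeping $a$ and $c$ fixed, define
\[
J(s)=\|c\,q(s)+(a-cs)\,\dot q(s)\|^2 .
\]
The vector inside the norm has derivative $(a-cs)\ddot q(s)$. By \eqref{eq:G}, for $s\ne t_1$,
\[
J'(s)=2c\,(a-cs)\langle q,\ddot q\rangle+2(a-cs)^2\langle\dot q,\ddot q\rangle=(a-cs)^2G'(s).
\]
It follows that
\[
\E\big[(a-c\tau)^2\one_{\tau<t}\big]=\int_0^t(a-cs)^2G'(s)\,ds=J(t)-J(0)\le\|\tilde p-p\|^2 .
\]
Integrating along the segment and using the Cauchy--Schwarz inequality gives (c).

Finally, $F(e)=1$, so
\[
\Phi(\hat x)=\sum_ig_i\big(F(p_i)-F(e)\big)^2+\sum_{\{i,j\}\in A}w_{ij}\big(F(p_i)-F(p_j)\big)^2 .
\]
Now \eqref{eq:round} follows from (b), (c) and Proposition~\ref{prop:plane}.
\end{proof}

\begin{remark}
The factor $\alpha^*$ extends to signals with values in $\R^d$, without sign restrictions, where $\|x\|_0$ counts the nonzero vectors $x_i$. Here the ratio refers to the full objective of \eqref{eq:reg}, and the relaxation has the constraints $\Gamma\succeq(\langle x_i,x_j\rangle)_{ij}$ and $\|x_i\|^2\le\Gamma_{ii}z_i$. With $\sigma_i^2=\Gamma_{ii}-\|x_i\|^2$, its quadratic part is at least
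\[
\sum_i\|(x_i,\sigma_i)-(y_i,0)\|^2+\lambda\sum_{\{i,j\}\in A}\|(x_i,\sigma_i)-(x_j,\sigma_j)\|^2 .
\]
Write $x_i=\|x_i\|\bar x_i$ with $\|\bar x_i\|=1$, and round to $\hat x_i=F_i\bar x_i$, where $F_i=F(\|x_i\|,\sigma_i)$. This map sends $(y_i,0)$ to $y_i$. Since $F(0,\sigma)=0$, property (c) gives $\E F_i^2\le\alpha\|x_i\|^2$, and so $\E F_iF_j\le\alpha\|x_i\|\|x_j\|$. The identity $\|\hat x_i-\hat x_j\|^2=(F_i-F_j)^2+F_iF_j\|\bar x_i-\bar x_j\|^2$ then shows that (c) holds for the vector-valued map.
\end{remark}

\subsection{Bad instances from a pair that is not admissible}\label{sec:bad}

The worst case occurs in the following family.

\begin{example}\label{ex:tree}
Given positive integers $m$ and $h$, take a path with vertices $0,1,\dots,m$. Attach $h^3$ leaves to vertex $0$ and $h$ leaves to each other vertex of the path. Consider \eqref{eq:reg} on this tree with $\lambda=h^2$ and $\mu=h$. Let $y_m=h^2$, and let $y_i=0$ at all other vertices. \hfill$\qed$
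\end{example}

For points $q_1,\dots,q_m\in\R_+^2$ and $q_0=0$, define
\[
D=\sum_{j=1}^m\|q_j-q_{j-1}-e\|^2,\qquad P=\sum_{j=1}^mV(q_j).
\]

\begin{proposition}\label{prop:tree}
Fix $q_1,\dots,q_m$, and let $h\to\infty$ in Example~\ref{ex:tree}. Then $\zreg/\lambda\ge m-o(1)$, and \decomp\ has feasible points with $\bar\Phi(x,\Gamma)/\lambda\to D$ and $\mu\sum_iz_i/\lambda\to P$.
\end{proposition}
\begin{proof}
Let $\Psi(x)=x^\top Lx+h^{-2}\|x\|^2-2x_m$, so that $\Phi/\lambda=\Psi-\min\Psi$ and $b^\top Qb/\lambda=-\min\Psi$. Each leaf $l$ of vertex $0$ contributes $(x_l-x_0)^2+h^{-2}x_l^2\ge x_0^2/(2h^2)$ to $\Psi$. Write $\Delta_j=x_j-x_{j-1}$. Using $x_m=x_0+\sum_j\Delta_j$ and $hx_0^2/2-2x_0\ge-2/h$, we find
\begin{equation}\label{eq:Psi}
\Psi(x)\ge-m-\frac2h+\sum_{j=1}^m(\Delta_j-1)^2+\sum_{j=1}^m\ \sum_{l\text{ leaf of }j}(x_l-x_j)^2 .
\end{equation}
Assigning the value $j$ to vertex $j$ and to its leaves gives $\Psi=-m+o(1)$. Hence $\min\Psi=-m+o(1)$.

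Take any $x\ge0$. Let $j^*$ be the last index in $[m]$ with $x_{j^*}\le h^{-1/2}$, or $j^*=0$ if there is none. After division by $\lambda$, each nonzero entry costs $1/h$. For $j>j^*$, each of the $h$ leaves of $j$ thus costs at least $1/h$, either through the penalty or through the last sum in \eqref{eq:Psi}. Moreover,
\[
\sum_{j=1}^{j^*}(\Delta_j-1)^2\ge j^*-2(x_{j^*}-x_0)\ge j^*-2h^{-1/2}.
\]
Adding these contributions gives $\zreg/\lambda\ge(m-j^*)+j^*-o(1)$.

For the relaxation, set $(x_i,\sigma_i)=q_j$ whenever $i$ is vertex $j$ or one of its leaves, and let $\Gamma=xx^\top+\sigma\sigma^\top$. Set $z_i=1$ on the path and $z_i=V(q_j)$ on the leaves of $j$. Then \eqref{eq:persp} holds. On an edge $\{i,j\}$ of the path, \eqref{eq:pair} reads $d(x_i-x_j/d)^2\le d\|q_i-q_j/d\|^2$, which is true. On an edge between $j$ and one of its leaves, the left side of \eqref{eq:pair} is at most $d(1-1/d)^2x_j^2/V(q_j)$. This is at most the right side, $d(1-1/d)^2\|q_j\|^2$. The bounds $x_i\le h^2z_i$ hold for large $h$. Finally, $\mu\sum_iz_i/\lambda=P+(m+1)/h$, and
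\[
\bar\Phi(x,\Gamma)/\lambda=m-2\langle q_m,e\rangle+\sum_{j=1}^m\|q_j-q_{j-1}\|^2+o(1)=D+o(1).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:notadm}
If $(\alpha,\beta)$ is not admissible, then for every $\varepsilon>0$ there are $m$ and $q_1,\dots,q_m\in\R^2_+$ with $\alpha D+\beta P\le(1+\varepsilon)m$.
\end{proposition}
\begin{proof}
Pick $\varphi_2\in(\varphi_0,\varphi_1)$, and let $r_2\nu(\varphi_2)$ be the point of that angle on the curve of Proposition~\ref{prop:curve}. Define a new curve $q:[0,t_1]\to\R_+^2$ as follows. It leaves the origin along the ray of angle $\varphi_2$ with speed $\sqrt{N(\varphi_2)}$. On reaching $r_2\nu(\varphi_2)$, it follows the original curve to its end.

On both pieces $\|\dot q\|^2=\alpha-1+\beta V(q)\le\alpha$. The endpoint has norm one, so $t_1\ge1/\sqrt\alpha$. On the second piece, $\|\dot q\|^2$ is the derivative of $\langle q,\dot q\rangle=\|q\|R$ by \eqref{eq:motion}. Therefore
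\[
\int_0^{t_1}\|\dot q\|^2\,dt=\sqrt\alpha\sin\varphi_1+\delta,\qquad\text{where }\delta=r_2\big(\sqrt{N(\varphi_2)}-R(\varphi_2)\big).
\]
Since $\int_0^{t_1}\langle\dot q,e\rangle\,dt=\sin\varphi_1$, it follows that
\[
\int_0^{t_1}\Big(\|\dot q-\sqrt\alpha\,e\|^2+\beta V(q)\Big)dt=\int_0^{t_1}\big(2\|\dot q\|^2+1\big)dt-2\sqrt\alpha\sin\varphi_1=t_1+2\delta .
\]
The rescaled curve $\gamma(s)=q(t_1s)/(t_1\sqrt\alpha)$ thus satisfies
\[
\int_0^1\Big(\alpha\|\dot\gamma-e\|^2+\beta V(\gamma)\Big)ds\le1+2\sqrt\alpha\,\delta .
\]
By Proposition~\ref{prop:curve}, we can choose $\varphi_2$ so that $2\sqrt\alpha\,\delta<\varepsilon$. Now let $q_j=m\gamma(j/m)$. Jensen's inequality gives $D/m\le\int_0^1\|\dot\gamma-e\|^2ds$. The function $V(\gamma(s))$ is bounded and continuous on $(0,1]$, so $P/m\to\int_0^1V(\gamma)\,ds$ as $m\to\infty$.
\end{proof}

\setcounter{example}{0}
\begin{example}[continued]
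The same trees separate \decomp\ from the earlier relaxations. Let $m=1$. Set $x_i=1$ at vertex $1$ and its leaves, and $x_i=0$ elsewhere. Set $z_i=1$ on the path, $z_i=h^{-1/2}$ on the leaves of vertex $1$, and $z_i=0$ elsewhere. After subtracting $\|y\|^2$ and dividing by $\lambda$, the objective of \pairwise\ at this feasible point is
\[
-2+1+\frac{1+h^{3/2}}{h^2}+\frac{2+h^{1/2}}{h}=\min\Psi+o(1).
\]
But $\zreg/\lambda\ge1-o(1)$. So \pairwise, and with it \persp\ and the $\ell_1$ relaxation, closes a vanishing fraction of the gap. \hfill$\qed$
\end{example}

\subsection{The value of the constant}\label{sec:value}

\begin{proposition}\label{prop:compare}
Let $U$ be positive and continuously differentiable on $[0,\varphi_1]$.
\begin{enumerate}
\item[(a)] If $U^2+U'^2<N$ on $[0,\varphi_1]$ and $U(\varphi_1)>\sqrt\alpha\sin\varphi_1$, then $(\alpha,\beta)$ is admissible.
\item[(b)] If $U^2+U'^2>N$ and $U'\ge0$ on $[0,\varphi_1]$, $U'(0)=0$, and $U(\varphi_1)<\sqrt\alpha\sin\varphi_1$, then $(\alpha,\beta)$ is not admissible.
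\end{enumerate}
\end{proposition}
\begin{proof}
In both cases, $R$ and $U$ do not meet on $\mathcal I$. Indeed, consider the largest point at which they agree. In case (a) we have $R<U$ to the right of this point, whereas \eqref{eq:ode} gives $R'>U'$ at it. In case (b) we have $R>U$ to the right, whereas $R'<U'$ at it. Both are impossible.

In case (a), therefore, $R<U$ on $\mathcal I$. So $\sqrt N-R$ is bounded away from zero, and Proposition~\ref{prop:curve} gives admissibility. In case (b), admissibility would give $R(0)>U(0)>\sqrt{N(0)}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:sharp}]
We first test two values of $\alpha$. Write $\alpha=\beta=1/(1-a^2)$, so that $\cos\varphi_1=a$ and $N=\alpha(a^2+\sin^2\varphi)$. Let $\omega=1-\cos\varphi\in[0,1-a]$ and
\[
U=\sqrt\alpha\,(c_0+c_1\omega-c_2\omega^2).
\]
Using $\sin^2\varphi=\omega(2-\omega)$, we obtain $(N-U^2-U'^2)/\alpha=a^2-c_0^2+\omega\,\pi(\omega)$, where
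\[
\pi(\omega)=2(1-c_1^2-c_0c_1)+(8c_1c_2+2c_0c_2-1)\,\omega-(8c_2^2+2c_1c_2)\,\omega^2+3c_2^2\,\omega^3 .
\]
In both choices below we have $U>0$, $U'\ge0$ and $U'(0)=0$.

\smallskip\noindent\textit{Case 1}: $a=0.5245$ and $(c_0,c_1,c_2)=(0.524,\,0.77,\,0.17)$. Then $a>c_0$ and
\[
\pi(\omega)\ge0.00724+0.22536\,\omega-0.493\,\omega^2 .
\]
This concave function is positive at $0$ and at $1-a=0.4755$, hence between them. Also $U(\varphi_1)/\sqrt\alpha>0.8516>\sqrt{1-a^2}$. By Proposition~\ref{prop:compare}(a), the pair $(\alpha,\alpha)$ is admissible for $\alpha=1/0.72489975$. Thus $\alpha^*<1.38$.

\smallskip\noindent\textit{Case 2}: $a=0.51$ and $(c_0,c_1,c_2)=(0.511,\,0.778,\,0.138)$. Then $a<c_0$, and on $[0,1]$
\[
\pi(\omega)=-0.005684-0.000052\,\omega-0.36708\,\omega^2+0.057132\,\omega^3<0 .
\]
Also $U(\varphi_1)/\sqrt\alpha<0.86<\sqrt{1-a^2}$. By Proposition~\ref{prop:compare}(b), the pair $(\alpha,\alpha)$ is not admissible for $\alpha=1/0.7399>1.35$.

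\smallskip
Now let $(\alpha,\alpha)$ be any admissible pair. By \eqref{eq:round}, the random vector of Proposition~\ref{prop:round} has expected objective at most $\alpha(\bar\Phi(x,\Gamma)+\mu^\top z)$. Its support is always one of the sets examined by threshold rounding, and refitting does not increase the objective. Taking the infimum over $\alpha$ proves (a).

Let $\bar\alpha$ be the supremum of $\zreg/\zdec$ over the instances of Example~\ref{ex:tree}. By (a), $\bar\alpha\le\alpha^*$. If $(\alpha,\alpha)$ is not admissible, Propositions~\ref{prop:tree} and \ref{prop:notadm} give $\bar\alpha\ge m/(D+P)\ge\alpha/(1+\varepsilon)$ for every $\varepsilon>0$, so $\bar\alpha\ge\alpha$. Case 2 then gives $\alpha^*\ge\bar\alpha>1.35$. Finally, no pair $(\alpha,\alpha)$ with $1<\alpha<\alpha^*$ is admissible. Hence $\bar\alpha=\alpha^*$, which proves (b).
\end{proof}

\subsection{Priors and the convex hull}\label{sec:priors}
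Prior knowledge of the support is modeled in \cite{AGH} by convex constraints on $z$. To cover all such constraints at once, we fix $z\in[0,1]^n$. Let $\psi_{\mathrm{dec}}(z)$ be the infimum of $\bar\Phi(x,\Gamma)$ over the feasible points of \decomp\ with this $z$. Let
\[
\psi(z)=\min\big\{\E\,\Phi(\hat x):\hat x\text{ is a random vector in }\R^n_+,\ \Prob(\hat x_i\ne0)\le z_i\text{ for all }i\big\}.
\]
This is the bound given by the exact closed convex hull of the epigraph of $\Phi$ with indicators. Since $\hat x$ may be restricted to refits, $\psi(z)$ is the value of a linear program with right-hand side $z$. In particular, $\psi$ is defined and continuous on $\R^n_+$.

\begin{theorem}\label{theo:four}
For every $z\in[0,1]^n$ we have $\psi_{\mathrm{dec}}(z)\le\psi(z)\le4\,\psi_{\mathrm{dec}}(z)$. The factor $4$ cannot be reduced, even for the quadratic part of \eqref{eq:reg} on trees.
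\end{theorem}
\begin{proof}
The first inequality holds because \decomp\ is a convex relaxation. Let $\alpha=4$, $\beta>1$ and $U=1+\sin\varphi$. Then $U^2+U'^2=2+2\sin\varphi<3+\beta\sin^2\varphi$ and $U(\varphi_1)>2\sin\varphi_1$. So $(4,\beta)$ is admissible, and \eqref{eq:round} gives $\psi(\beta z)\le4\psi_{\mathrm{dec}}(z)$. Let $\beta\downarrow1$.

Conversely, suppose that $\psi\le\alpha\,\psi_{\mathrm{dec}}$ on all instances of Example~\ref{ex:tree}. Since $\zreg\le\psi(z)+\mu\sum_iz_i$, Proposition~\ref{prop:tree} gives $m\le\alpha D+P$ for all $q_1,\dots,q_m$. Take $q_j=(j,\eta s_j)$ with $s_j\ge0$ and $s_0=0$. Comparing the terms of order $\eta^2$ as $\eta\to0$, we get
\[
\sum_{j=1}^m\frac{s_j^2}{j^2}\le\alpha\sum_{j=1}^m(s_j-s_{j-1})^2 .
\]
This is Hardy's inequality, whose best constant over all $m$ is $4$ \cite[Theorem 326]{HLP}.
\end{proof}

\section{Approximation of the constrained problem}\label{sec:card}

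Theorem~\ref{theo:four} compares \decomp\ with the convex hull of the quadratic. Under a cardinality constraint, however, that hull itself can be weak.

\begin{example}\label{ex:rigid}
Consider \eqref{eq:card} on a connected graph with $y=(1,\dots,1)$ and $k=n-1$. As $\lambda\to\infty$, a single zero forces the whole signal towards zero, so $\zcard\to n=k+1$. On the other hand, take $\hat x=0$ with probability $1/n$ and $\hat x=y$ otherwise. This shows that $\psi(z)\le1$ at a point with $\sum_iz_i=k$. \hfill$\qed$
\end{example}

The relaxation in this example mixes in, with small weight, a solution much more expensive than the optimum. We now add constraints that exclude this behavior. The cases $k=0$ and $k\ge n$ are trivial, so let $1\le k<n$.

\begin{theorem}\label{theo:card}
There is a deterministic polynomial-time algorithm that, given rational $Q$ and $y$ as in Section~\ref{sec:M} and an integer $k$, returns $\hat x\in\R_+^n$ with $\|\hat x\|_0\le k$ and
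\[
\Phi(\hat x)\le O(\log 2k)\,\zcard .
\]
If the graph $([n],A)$ has no complete minor on $h$ vertices, the same output satisfies $\Phi(\hat x)\le O(h^4)\,\zcard$. The implied constants are absolute.
\end{theorem}

\subsection{A conic relaxation}\label{sec:conic}
We work with the formulation \eqref{eq:capk}. For a fixed number $K>0$, consider the following system in a symmetric matrix $X$ and a matrix $Y\in\R_+^{n\times n}$ with rows $Y_i$:
\begin{subequations}\label{eq:sdp}
\begin{align}
&X\succeq0,\qquad\langle M,X\rangle\le K,\qquad\operatorname{tr}X\ge n-k,\qquad X_{ii}\le1&&i\in[n],\label{eq:sdp1}\\
&X_{ij}^2\le Y_{ij}X_{jj}&&i,j\in[n],\label{eq:sdp2}\\
&\sqrt{\En(Y_i)}\le\sqrt K\,X_{ii}&&i\in[n].\label{eq:sdp3}
\end{align}
\end{subequations}
Constraints \eqref{eq:sdp2} and \eqref{eq:sdp3} are conic quadratic.

\begin{proposition}\label{prop:valid}
System \eqref{eq:sdp} is feasible if $K\ge4\,\zcard$.
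\end{proposition}
\begin{proof}
Let $v$ be the potential of an optimal set in \eqref{eq:capk}, and let $u=(2v-1)_+$. Then $u\in[0,1]^n$ has at least $n-k$ entries equal to one, and $\En(u)\le4\En(v)\le K$. Take $X=uu^\top$ and $Y_{ij}=2u_i^2v_j$. Constraint \eqref{eq:sdp2} holds because $u_j>0$ implies $2v_j>1$. Constraint \eqref{eq:sdp3} holds because $\En(Y_i)=4u_i^4\,\En(v)$.
\end{proof}

Fix a solution of \eqref{eq:sdp}. Write $X_{ij}=\langle u_i,u_j\rangle$ with $u_i\in\R^n$, so that $\En(u)\le K$. Let $\bar u_i=u_i/\|u_i\|$ when $u_i\ne0$. Define the \emph{heavy} and \emph{light} vertices by
\[
H=\{i:X_{ii}\ge1/2\},\qquad Z=\{i:1/(4n)\le X_{ii}<1/2\}.
\]
For $c\in Z$, define the \emph{cluster} $B_c=\{j\in Z:\|\bar u_j-\bar u_c\|\le1\}$.

\begin{proposition}\label{prop:clusters}
We have $\cp(H)\le2K$, $|Z|\le2k$, and $\cp(B_c)\le16K$ for all $c\in Z$.
\end{proposition}
\begin{proof}
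The first bound is Proposition~\ref{prop:cap}(a) applied to $u$. The second follows from $\sum_i(1-X_{ii})\le k$. For the third, note that $\langle\bar u_c,\bar u_j\rangle\ge1/2$ for $j\in B_c$. By \eqref{eq:sdp2},
\[
\frac{Y_{cj}}{X_{cc}}\ge\frac{X_{cj}^2}{X_{cc}X_{jj}}\ge\frac14 .
\]
The vector $Y_c/X_{cc}$ has energy at most $K$ by \eqref{eq:sdp3}, so Proposition~\ref{prop:cap}(a) applies again.
\end{proof}

\subsection{Rounding}\label{sec:greedy}
The procedure below sets the heavy vertices to zero. It then adds subsets of clusters, choosing each time a subset of least cost per vertex.

\medskip\noindent\texttt{Cluster rounding}:
\begin{enumerate}
\item[1.] Let $m=n-k-|H|$ and $T=\emptyset$.
\item[2.] While $|T|<m$, do the following. Let $W=Z\setminus T$. Find $S$ minimizing $\cp(S)/|S|$ over all $c\in W$ and all nonempty $S\subseteq W\cap B_c$. Add $S$ to $T$.
\item[3.] Return the refit on $[n]\setminus(H\cup T)$.
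\end{enumerate}
\medskip

Let $\Lambda=2\ln(4k)$ in general. For graphs with an excluded minor we use the partitioning theorem of Klein, Plotkin and Rao \cite{KPR}, in the quantitative form of \cite{FT}; see \cite[Theorem 2.5]{LOT}. Consider the shortest-path metric of an edge-weighted graph with no complete minor on $h$ vertices. The theorem gives a random partition into parts of diameter at most $1$ such that, for each vertex, the ball of radius $1/(Ch^2)$ around it lies in one part with probability at least $1/2$. Here $C$ is an absolute constant. For such graphs we may instead take $\Lambda=2(1+Ch^2)^2$.

The next proposition holds for either value of $\Lambda$. Its proof adapts the Gaussian rounding of Raghavendra, Steurer and Tetali \cite{RST} and the smooth localization of Lee, Oveis Gharan and Trevisan \cite{LOT}.

\begin{proposition}\label{prop:ratio}
Let $W\subseteq Z$ be nonempty, and let $\varrho$ be the minimum ratio in step 2. Then
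\[
\varrho\sum_{i\in W}X_{ii}\le24\,\Lambda K .
\]
\end{proposition}
\begin{proof}
For all $c\in W$ and $\chi\in\R_+^n$, the definition of $\varrho$ and Proposition~\ref{prop:cap}(b),(c) give
\begin{equation}\label{eq:poincare}
\varrho\sum_{i\in W\cap B_c}\chi_i^2=\varrho\int_0^\infty\big|\{i\in W\cap B_c:\chi_i^2>t\}\big|\,dt\le12\,\En(\chi).
\end{equation}
We apply \eqref{eq:poincare} to random vectors $\chi$. In both cases we use the identity
\begin{equation}\label{eq:polar}
\|u_i-u_j\|^2=(\|u_i\|-\|u_j\|)^2+\|u_i\|\|u_j\|\,d_{ij}^2,\qquad d_{ij}=\|\bar u_i-\bar u_j\|.
\end{equation}
When $u_i=0$ we set $\chi_i=0$, and terms involving $d_{ij}$ are read as zero.

\smallskip\noindent\textit{Case 1}: arbitrary graphs. Let $\xi$ be a standard Gaussian vector in $\R^n$, let $s=\sqrt{8\ln(4k)}$, and put
\[
\chi_i=\|u_i\|\exp\big(s\langle\xi,\bar u_i\rangle/2-s^2/4\big).
\]
Then $\E\chi_i\chi_j=\|u_i\|\|u_j\|\exp(-s^2d_{ij}^2/8)$. In particular, $\E\chi_i^2=\|u_i\|^2$ and
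\[
\E(\chi_i-\chi_j)^2\le(\|u_i\|-\|u_j\|)^2+\frac{s^2}4\|u_i\|\|u_j\|\,d_{ij}^2 .
\]
Since $s^2/4=\Lambda\ge1$, identity \eqref{eq:polar} gives $\E\,\En(\chi)\le\Lambda\,\En(u)\le\Lambda K$.

Let $c\in W$ maximize $\langle\xi,\bar u_c\rangle$, and fix $i\in W$. The ratio $\chi_i^2/X_{ii}$ is the density of the Gaussian law with mean $s\bar u_i$ relative to the standard one. Denote this shifted law by $\Prob_i$. Then
\[
\E\big[\chi_i^2\one_{i\in B_c}\big]=X_{ii}\,\Prob_i(i\in B_c).
\]
If $i\notin B_c$, some $j\in W$ has $d_{ij}>1$ and $\langle\xi,\bar u_j-\bar u_i\rangle\ge0$. Under $\Prob_i$, this inner product has mean $-sd_{ij}^2/2$ and variance $d_{ij}^2$. It is therefore nonnegative with probability at most $\exp(-s^2/8)=1/(4k)$. As $|W|\le2k$, we get $\Prob_i(i\in B_c)\ge1/2$. Taking expectations in \eqref{eq:poincare} proves the claim.

\smallskip\noindent\textit{Case 2}: graphs with an excluded minor. In the subgraph induced by $\{i:u_i\ne0\}$, give edge $\{i,j\}$ the length $d_{ij}$, and let $\operatorname{dist}$ be the shortest-path distance. Take the random partition described above, after contracting edges of length zero and treating components separately. For each part $\Pi$, with complement $\Pi^c$ in this subgraph, put
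\[
\chi^\Pi_i=\|u_i\|\min\{1,\ Ch^2\operatorname{dist}(i,\Pi^c)\}.
\]
This vector is supported in $\Pi$. For every edge, \eqref{eq:polar} gives
\[
|\chi_i^\Pi-\chi_j^\Pi|\le\big|\|u_i\|-\|u_j\|\big|+Ch^2\min\{\|u_i\|,\|u_j\|\}\,d_{ij}\le(1+Ch^2)\|u_i-u_j\|.
\]
Each edge meets at most two parts, so $\sum_\Pi\En(\chi^\Pi)\le\Lambda K$. Since $\operatorname{dist}(i,j)\ge d_{ij}$ for all pairs, we have $W\cap\Pi\subseteq B_c$ for any $c\in W\cap\Pi$. Summing \eqref{eq:poincare} over the parts that meet $W$ yields
\[
\varrho\sum_{i\in W}\sum_\Pi(\chi_i^\Pi)^2\le12\,\Lambda K .
\]
For each $i$, the inner sum equals $X_{ii}$ with probability at least $1/2$. Taking expectations proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:card}]
Apply \texttt{cluster rounding} to a solution of \eqref{eq:sdp}. By \eqref{eq:sdp1}, $\sum_{i\notin H}X_{ii}\ge m$. The vertices outside $H\cup Z$ contribute at most $1/4$ to this sum. At the start of an iteration $|T|\le m-1$, so $T$ contributes at most $(m-1)/2$. Hence
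\[
\sum_{i\in W}X_{ii}\ge\frac m2+\frac14 .
\]
Thus $W$ is nonempty, and by Proposition~\ref{prop:ratio} the chosen set satisfies $\cp(S)\le48\Lambda K|S|/m$.

The sets chosen before the last iteration are disjoint and contain fewer than $m$ vertices in all. Their capacities therefore sum to at most $48\Lambda K$. The last set may contain many more vertices than needed, but it lies in a cluster, so its capacity is at most $16K$. By subadditivity and Proposition~\ref{prop:clusters},
\begin{equation}\label{eq:final}
\Phi(\hat x)=\cp(H\cup T)\le(18+48\Lambda)K .
\end{equation}
Since $|H\cup T|\ge n-k$, the output has at most $k$ nonzero entries.

The algorithm runs this procedure for each power of four $K$ between $\min_i\cp(\{i\})$ and $16\cp([n])$ for which \eqref{eq:sdp} is feasible, and keeps the best output. There are polynomially many such values. One of them satisfies $4\zcard\le K<16\zcard$, so Proposition~\ref{prop:valid} and \eqref{eq:final} give both ratios.

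It remains to bound the running time. A capacity is evaluated by solving a linear system. For fixed $c$, the ratio in step 2 is minimized by the discrete Newton method. This takes at most $n+1$ minimizations of submodular functions of the form $\cp(S)-t|S|$, each in polynomial time \cite{GLS}. System \eqref{eq:sdp} need not be solved exactly. Add the valid bounds $Y_{ij}\le2$, write the constraints in conic form, and relax all except $X\succeq0$ and $Y\ge0$ by an additive $\varepsilon$. If \eqref{eq:sdp} is feasible with these bounds, the ellipsoid method finds a point of the relaxed system in time polynomial in the input size and $\log(1/\varepsilon)$ \cite{GLS}. The proof of Proposition~\ref{prop:clusters} divides only by diagonal entries that are at least $1/(4n)$, and the bound on $\sum_{i\in W}X_{ii}$ has slack $1/4$. So a sufficiently small $\varepsilon$ of polynomial bit length affects only the constants.
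\end{proof}

\begin{remark}
The relaxation also certifies the quality of the estimator. If $K^*$ is the infimum of the values for which \eqref{eq:sdp} is feasible, then $K^*/4\le\zcard\le(18+48\Lambda)K^*$. Compare this with the factor $k+1$ in Example~\ref{ex:rigid}.
\end{remark}

\subsection{Hardness}\label{sec:hard}
The Small-Set Expansion Hypothesis of Raghavendra and Steurer \cite{RS} states that for every $\eta>0$ there is $\delta>0$ for which the following task is NP-hard. Given a $d$-regular graph on $n$ vertices and $m=\delta n$, distinguish between two cases:
\begin{description}
\item[Yes] some set of $m$ vertices has at most $\eta dm$ edges leaving it;
\item[No] every set of $m$ vertices has at least $(1-\eta)dm$ edges leaving it.
\end{description}
The reductions below are elementary. A related reduction for general sparse least squares appears in \cite{LMW}.

\begin{proposition}\label{prop:hard}
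Problem \eqref{eq:card} with $y=(1,\dots,1)$ is NP-hard. Under the Small-Set Expansion Hypothesis, it is NP-hard to approximate within any constant factor.
\end{proposition}
\begin{proof}
For these data $b=y$, the objective of \eqref{eq:card} equals $\Phi$, and $\En(v)=\|v\|^2+\lambda v^\top Lv$. By monotonicity we may restrict \eqref{eq:capk} to sets with $|T|=n-k$.

Let $S=[n]\setminus T$, and let $a_i$ be the number of neighbors in $T$ of $i\in S$. Then $\sum_ia_i$ is the size of the cut defined by $T$, and
\[
\cp(T)=|T|+\lambda\sum_{i\in S}a_i-\lambda^2a^\top(I+\lambda L_{SS})^{-1}a .
\]
For $\lambda=n^{-4}$, the subtracted term lies in $[0,\lambda/n]$. So for $k=n/2$ an optimal set is a minimum bisection, which is NP-hard to find \cite{GJS}.

For the second claim, fix an integer $r\ge1$, and take $\eta=1/(9r^2)$, $\lambda=r/d$ and $k=n-m$. We may assume $m\ge2$. In the Yes case, the indicator vector of the set shows that $\zcard\le m+r\eta m\le2m$.

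In the No case, every set of at most $m$ vertices spans at most $\eta dm/2$ edges. Let $v$ be the potential of a set $T$ of size $m$, and let $W=\{i:v_i\ge1/2\}$. If $|W|>rm$, then $\En(v)\ge rm/4$. Otherwise, split $W$ into $3r$ blocks of size at most $m/2$. Considering pairs of blocks, we see that $W$ spans at most $\binom{3r}2\eta dm/2\le dm/4$ edges. Hence at least $dm/2$ edges join $T$ to the complement of $W$, and each contributes at least $\lambda/4$ to $\En(v)$. In either case $\En(v)\ge rm/8$. The two optimal values differ by a factor of at least $r/16$, and $r$ is arbitrary.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The relaxation of Atamt\"urk, G\'omez and Han is within an absolute constant of the regularized $\ell_0$ problem on every instance, a property that the $\ell_1$, \persp\ and \pairwise\ relaxations lack. The exact constant is $\alpha^*$. The worst case is the same for the optimal perspective relaxation, because the feasible points of Proposition~\ref{prop:tree} satisfy $\Gamma\succeq xx^\top$. For the constrained problem, convexifying the quadratic alone does not suffice. Bounding the capacity of clusters reduces the ratio to $O(\log k)$, and to a constant for images.

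Several questions remain. The sharpness in Theorem~\ref{theo:sharp} refers to the fraction of the gap closed and uses trees of large degree. The constant may be smaller on paths and grids, or for the full objective of \eqref{eq:reg}. The constants in Theorem~\ref{theo:card} are large, and we have not tested the algorithm computationally. We also do not know whether the order $\log k$ is optimal, or whether \eqref{eq:card} is NP-hard on planar graphs.

\end{document}
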